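# Identifying Disparate Impact Despite Omitted Variables: Two Reviews from a Diverse Pool Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to audit a decision process is to ask whether equally risky members of different groups fare equally. But an auditor sees only part of what the decision makers saw, and learns outcomes only where they acted. Risk-adjusted regression therefore estimates risk from recorded covariates and posits a bound on the error. Here we show that study design can replace that bound. Suppose each case that is acted on receives a second, conditionally independent review from the same pool of reviewers. Suppose also that the pool is *spanning*, meaning that linear combinations of its members' decision probabilities approximate every polynomial in risk. Then the joint distribution of true risk, group membership, and decisions is point identified, as is the non-parametric risk-adjusted disparity. The omitted covariates may have any dimension, and reviewers may be biased and rank cases differently. One review does not suffice, even with all outcomes observed. When risk depends only on information that is recorded or acted on, a sufficient condition for spanning can be read off the distribution of four reviews, but not of three. Finally, under quantitative forms of spanning and regularity conditions, we derive estimation rates for the linear and non-parametric disparities, with matching minimax lower bounds for discrete reviewer types.

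## 1 Introduction

Lenders, employers, and police departments are often asked why one group fares worse than another under their decisions. A common reply is that the groups differ in risk, such as the chance of defaulting on a loan. Jung et al. (2018) proposed to evaluate this reply by comparing decision rates among equally risky individuals, adjusting for nothing else. Further adjustment would excuse disparities produced by irrelevant criteria, which Ayres (2005) calls included-variable bias.

The difficulty is that risk is defined by what the decision maker knew, and much of that goes unrecorded. Jung et al. fit a risk model to the recorded covariates. They then bound a linear regression coefficient, assuming that the model's mean absolute error is at most $\epsilon$. Their data do not determine $\epsilon$, and their bounds do not cover the non-parametric disparity that the coefficient approximates.

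Other approaches restrict the model or change the question. Simoiu et al. (2017) posit parametric risk distributions and threshold rules. Arnold et al. (2018) study marginal cases, assuming that judges differ in leniency but not in how they rank defendants. Arnold et al. (2022) condition on the outcome itself in place of risk. Gaebler and Goel (2024) determine the direction of a disparity under a monotone likelihood ratio condition.

Here we show that the risk-adjusted disparity can be recovered without measuring the omitted covariates or estimating anyone's risk. Whenever a decision maker acts on a case, the file is given to a second reviewer from the same pool, who sees neither the first decision nor the outcome. The second review need not affect how anyone is treated. Rates of agreement between reviewers define an inner product, and outcomes among the cases they agree on define a self-adjoint operator. The spectral measure of this operator is the distribution of true risk if and only if the pool is diverse in a sense we call spanning (Theorem 3.3). In that case the operator also yields decision rates by group at each level of risk.

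Spanning holds, for example, if the pool contains infinitely many noisy risk-based reviewers of varying strictness, even if the analyst cannot tell who they are. It also holds for logistic reviewers whose coefficients on bounded, unrecorded risk factors fill an arbitrarily small open set.

We further show that the second review is necessary (Proposition 3.4). If risk depends only on information that is recorded or acted on, exactly four reviews are needed to check a natural sufficient condition for spanning (Theorem 4.1). Lastly, we determine minimax rates over classes in which spanning holds quantitatively (Theorems 5.2 and 5.3).

## 2 Ex Ante and Ex Post Disparities

### 2.1 The estimands

A case consists of information $X$ and a binary outcome $W$. The analyst sees only some function $Z$ of $X$, which includes group membership $C\in\{0,1\}$. The decision is $A\in\{0,1\}$. Following Jung et al., we define *ex ante* risk, the decision curves, and the risk-adjusted disparity by
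$$
R=\Pr(W=1\mid X),\qquad d_c(r)=\Pr(A=1\mid C=c,R=r),\qquad \theta=\mathbb E[d_1(R)-d_0(R)].
$$
Whenever we refer to $\theta$, we assume that $0<\Pr(C=1\mid R)<1$. We write $\beta$ for the coefficient on $C$ in the population least-squares regression of $A$ on $(1,C,R)$. Replacing $R$ with $W$ in the definition of $\theta$ gives the *ex post* disparity.

### 2.2 A formal illustration of what a second review reveals

Suppose that $R\in\{\frac14,\frac34\}$, and that the higher value has probability $\frac34$ in group 1 and $\frac14$ in group 0. Half of the reviewers act with probability $R+\frac14$ and half with probability $R-\frac14$. Nobody attends to anything but risk, so $\theta=0$. Among cases with $W=1$, however, groups 1 and 0 are acted on at rates $\frac7{10}$ and $\frac12$. Among cases with $W=0$, the rates are $\frac12$ and $\frac3{10}$.

Now imagine a second world in which the file reveals $W$, and each type of reviewer acts at the same rates given $(C,W)$ as in the first. There $R=W$ and $\theta=\frac15$. With one review per case, the two worlds produce identical data.

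A second review separates them. Fix a group. Let $G_{st}$ be the probability that reviewers of types $s$ and $t$ both act, and $H_{st}$ the probability that both act and $W=1$. Let $Q$ be the $2\times2$ matrix of decision probabilities by reviewer type and risk level, and let the diagonal matrix $\Omega$ hold the probabilities of the two levels $r_1,r_2$. Then
$$
G=Q\Omega Q^\top,\qquad H=Q\operatorname{diag}(r_1,r_2)\Omega Q^\top,\qquad HG^{-1}=Q\operatorname{diag}(r_1,r_2)Q^{-1}.
$$
The eigenvalues of the observable matrix $HG^{-1}$ are $\frac14,\frac34$ in the first world and $0,1$ in the second.

## 3 A Paired-Review Approach to Assessing Disparate Impact

A *review* is a pair $(T,A)$. Here $T$ is whatever is recorded about the review, such as the reviewer's office, an assigned instruction, or a rating. All variables take values in standard Borel spaces. Our standing assumption is:

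> Given $(X,W)$, the reviews $(T_1,A_1),(T_2,A_2),\ldots$ of a case are independent and identically distributed, with a distribution that depends only on $X$.

This describes reviewers who are drawn independently from one pool and read the same file. The actual decision is $A=A_1$. The analyst always observes $(Z,T_1,A_1)$, and observes $(T_2,A_2,W)$ only when $A_1=1$.

For a bounded measurable function $\phi(t,z)$, let
$$
\xi_i(\phi)=A_i\,\phi(T_i,Z),\qquad \psi(\phi)=\mathbb E[\xi_1(\phi)\mid X].
$$
Let $V$ be the closure of the set of all $\psi(\phi)$ in $L^2(X)$. It is a linear space, closed under multiplication by bounded functions of $Z$.

**Definition 3.1 (Spanning).** The pool is *spanning* if $R^j\in V$ for all $j=0,1,2,\ldots$.

The analyst need not know which combinations of reviewers approximate $R^j$, and $V$ need not contain every function of $X$. Below, $\Lambda$ is the logistic function.

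**Proposition 3.2.** *Suppose $T$ is independent of $X$ and takes countably many values, each with positive probability. Let $p_t=\Pr(A=1\mid X,T=t)$. Each of the following implies spanning, however any remaining types behave.*

1. *Within each group, infinitely many types have $p_t=\Lambda(g(R)-\tau_t)$, where $g$ is strictly increasing and the $\tau_t$ are distinct and bounded. Both $g$ and $\tau_t$ may differ by group.*
2. *Risk is a function of $(U,Z)$ for a bounded vector $U=U(X)\in\mathbb R^d$, and some types have $p_t=\Lambda(b_t^\top U-\tau_t)$, with the $(b_t,\tau_t)$ dense in a nonempty open subset of $\mathbb R^{d+1}$.*
3. *There are finitely many values of $X$, and for each value of $Z$ the corresponding vectors $(p_t(x))_t$ are linearly independent.*
4. *Both $R$ and $\Pr(A=1\mid X)$ are functions of $Z$, and the latter is positive.*

The last case is the usual assumption of no omitted variables. In the second, every reviewer may put weight on irrelevant features.

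Our construction uses three observable quantities. For bounded $\phi,\phi'$ and $\chi$, define
$$
\begin{aligned}
G(\phi,\phi')&=\mathbb E[\xi_1(\phi)\,\xi_2(\phi')],\\
H(\phi,\phi')&=\mathbb E[W\xi_1(\phi)\,\xi_2(\phi')],\\
m_\chi(\phi)&=\mathbb E[\xi_1(\phi)\,\chi(Z,T_2,A_2)].
\end{aligned}
$$
Each integrand vanishes when $A_1=0$. The form $G$ is positive semidefinite. Let $\mathcal H$ be the Hilbert space obtained by completing the test functions under $G$, modulo those of norm zero. On $\mathcal H$, the form $H$ is represented by a self-adjoint operator $M$ with $0\le M\le I$, and $m_\chi$ is represented by a vector $u_\chi$. We write $u$ for $u_\chi$ when $\chi\equiv1$. These facts and the results of this section are proved in Appendix A.

**Theorem 3.3.** *The spectral measure of $M$ at $u$ equals the distribution of $R$ if and only if the pool is spanning. In that case, for all bounded measurable $f$ and $\chi$,*
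$$
\mathbb E[f(R)\,\chi(Z,T_1,A_1)]=\langle f(M)u,\,u_\chi\rangle_{\mathcal H}. \tag{1}
$$
*Consequently, any two spanning models that generate the same observed data have the same joint distribution of $(R,Z,T_1,A_1,W)$.*

The theorem identifies $\theta$, $\beta$, and both decision curves. It also identifies the sensitivity parameter $\epsilon=\mathbb E|R-\hat R(Z)|$ of any fitted risk model $\hat R$.

To see why it holds, note that $\mathcal H$ is a copy of $V$, and that $M$ multiplies by $R$ and then projects onto $V$. Starting from the constant function, repeated application of $M$ produces $R,R^2,R^3,\ldots$, provided none of these leaves $V$.

Spanning does not make the second review dispensable.

**Proposition 3.4.** *For every spanning model with $\operatorname{Var}(R\mid Z)>0$ almost surely, there is another spanning model with the same distribution of $(Z,T_1,A_1,W)$ in which $R=W$.*

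Thus, when the record omits information about risk, one review per case cannot rule out that $\theta$ equals the *ex post* disparity.

Our argument draws on several earlier ideas. The eigenvalue calculation in Section 2.2 is classical for finite latent class models (Anderson, 1954; Hu, 2008; see also Kruskal, 1977; Allman et al., 2009). Closest to our proof, Mazaheri et al. (2024) recover moments of a latent treatment effect recursively, extending the proxy method of Miao et al. (2018). They assume finitely many classes and invertible moment matrices. Compressions of multiplication operators also underlie Gaussian quadrature and its generalizations (Golub and Welsch, 1969; Sarmavuori and Särkkä, 2019).

For continuous latent variables, Hu and Schennach (2008) and Deaner (2023) work with two complete measurements and a third that distinguishes all latent values. With $W$ as the third measurement, this would require that no two kinds of case share a risk. We make no such assumption and do not use their results. Instead, we exploit the fact that the two reviews have the same conditional distribution, which makes $G$ an inner product and $M$ bounded and self-adjoint.

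**Remark 3.5.** The latent model itself need not be identified. Let $U$ and $T$ be independent and uniform on $\{0,1,2\}$, let $R=\frac12$, and let $p_t=\frac12+\frac14\cos(2\pi(U-t)/3+\alpha)$. The pool is spanning, and the distribution of two reviews does not depend on $\alpha$. Yet $\mathbb E[p_0^3]$ does. Two reviews suffice for risk-adjusted quantities without determining the distribution of the decision probabilities.

## 4 Checking the Spanning Condition

No number of reviews can reveal information that goes unrecorded and that every reviewer ignores. Indeed, adding $W$ to the file while leaving behavior unchanged alters $R$ but not the data.

Let $\mathcal F$ be the $\sigma$-field generated by $Z$ and all the $\psi(\phi)$. It represents the information that is recorded or acted on. We call the pool *complete* if $V=L^2(\mathcal F)$. When $R$ is $\mathcal F$-measurable, completeness implies spanning.

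Although completeness concerns unobserved variables, it is determined by observable rates of agreement. Define
$$
\begin{aligned}
D_0&=\inf_{\phi}\big\{1-2\,\mathbb E[\xi_1(\phi)]+G(\phi,\phi)\big\},\\
D(\phi')&=\inf_{\phi}\Big\{\mathbb E\Big[\prod_{i=1}^4\xi_i(\phi')\Big]-2\,\mathbb E[\xi_1(\phi')\xi_2(\phi')\xi_3(\phi)]+G(\phi,\phi)\Big\}.
\end{aligned}
$$
These quantities involve no outcomes, and the additional reviews can be confined to a random subsample.

**Theorem 4.1.**

1. *The pool is complete if and only if $D_0=0$ and $D(\phi')=0$ for all bounded $\phi'$. In that case, Eq. (1) holds with $R$ replaced by $\Pr(W=1\mid\mathcal F)$.*
2. *There are two models, each with $\mathcal F=\sigma(X)$, that have the same joint distribution of $Z$, $W$, and three reviews, such that one is complete and the other is not spanning.*

The proof, in Appendix B, rests on the fact that completeness amounts to $V$ containing constants and products. For finite mixtures with linearly independent components, Vandermeulen and Scott (2019) found the same threshold of four observations. The argument is also related to the flatness condition of Curto and Fialkow (1996). Theorem 4.1 is a statement about populations. It does not assert that a finite sample can confirm exact completeness (cf. Canay et al., 2013).

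## 5 Estimation

Suppose we observe $n$ independent cases. Fix a measurable feature map $\Phi(t,z)$ into the unit ball of a separable Hilbert space, and set
$$
\xi_i=A_i\Phi(T_i,Z),\qquad Sa=\mathbb E[\langle a,\xi_1\rangle\mid X].
$$
We now regard $G=\mathbb E[\xi_1\otimes\xi_2]$ and $H=\mathbb E[W\xi_1\otimes\xi_2]$ as operators, and $m_\chi=\mathbb E[\xi_1\chi(Z,T_2,A_2)]$ and $m=\mathbb E[\xi_1]$ as vectors. Thus $G=S^*S$, $H=S^*RS$, and $m=S^*1$. Hats denote sample averages.

Our lower bounds concern *indicator features*. In that setting $T$ ranges over a countably infinite set, $Z=C$, and $\Phi(t,c)$ is the standard basis vector $e_{t,c}$ of $\ell^2$. Proofs are in Appendix C.

Spanning gives consistent estimates of moments, provided the features are rich enough.

**Proposition 5.1.** *Suppose the pool is spanning and the range of $S$ is dense in $V$. Let $\lambda=n^{-1/4}$. For every $j\ge0$ and bounded $\chi$,*
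$$
\big\langle \hat m,\ (\hat G+\lambda)^{-1}[\hat H(\hat G+\lambda)^{-1}]^j\,\hat m_\chi\big\rangle\longrightarrow\mathbb E[R^j\chi(Z,T_1,A_1)]\quad\text{in probability}.
$$

Rates of convergence depend on how large the weights $a$ must be for $Sa$ to reproduce functions of risk.

### 5.1 The regression coefficient

Fix $s\in(0,\infty)$, $K\ge14$, and $0<\kappa\le\frac1{64}$. Let $\mathcal P_s$ consist of the models such that:

- both $\Pr(C=c)\ge\kappa$ for each $c$ and $\mathbb E[\operatorname{Var}(R\mid C)]\ge\kappa$; and
- for each $g\in\{C,1-C,R\}$ and $b\ge1$, there is an $a$ with $\|a\|\le Kb$ and $\|g-Sa\|_2\le b^{-s}$.

For $s=\infty$, we require instead that $g=Sa$ with $\|a\|\le K$. Higher powers of $R$ play no role here.

**Theorem 5.2.** *For any feature map, some estimator of $\beta$ has expected absolute error $O(n^{-s/(2s+2)})$ uniformly over $\mathcal P_s$, where the rate is $n^{-1/2}$ if $s=\infty$. For indicator features, no estimator attains a faster uniform rate. The constants depend only on $s$, $K$, and $\kappa$.*

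The estimator maximizes a quadratic over a ball, using the identity
$$
2\,\mathbb E[W\langle a,\xi_1\rangle]-\langle a,Ga\rangle=\mathbb E[R^2]-\|R-Sa\|_2^2. \tag{2}
$$
The left side is observable, and it is a lower bound on $\mathbb E[R^2]$ even when spanning fails.

### 5.2 The non-parametric disparity

Let $q_j(r)=\sin((j+1)\vartheta)/\sin\vartheta$, where $2r-1=\cos\vartheta$. These are the Chebyshev polynomials of the second kind. They are orthonormal for the density $w(r)=\frac8\pi\sqrt{r(1-r)}$ on $[0,1]$.

Fix $L\ge1$, $0<\kappa\le\frac13$, and a nondecreasing sequence $B_0,B_1,\ldots$. Let $\mathcal Q$ consist of the models such that:

- $\kappa\le\Pr(C=1\mid R)\le1-\kappa$;
- the curves $d_0,d_1$ have $L$-Lipschitz versions from $[0,1]$ to $[0,1]$; and
- there are weights $a_0,a_1,\ldots$, unknown to the analyst, with
$$
Sa_j=q_j(R)\quad\text{for all } j,\qquad \sum_{j\le k}\|a_j\|^2\le B_k^2\quad\text{for all }k. \tag{3}
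$$

For example, suppose that a randomly assigned pool includes reviewers who always act, and others who act when $R$ exceeds a recorded, uniformly distributed threshold. Since $q_j(R)=q_j(0)+\int_0^1 q_j'(\tau)\mathbf 1(R>\tau)\,d\tau$, condition (3) holds for Sobolev features with $B_k$ polynomial in $k$. Condition (3) is stronger than spanning, and we do not claim it for the logistic pools of Proposition 3.2.

**Theorem 5.3.** *Let*
$$
r_n=\min\Big\{1,\ \inf_{k\ge1}\Big(\frac1k+\frac{B_k}{n^{1/4}}\Big)\Big\}.
$$
*There are absolute constants $c_0,c_1,c_2>0$ such that:*

1. *For any feature map, some estimator satisfies $\sup_{\mathcal Q}\mathbb E|\hat\theta-\theta|\le c_1(L/\kappa)\,r_n$.*
2. *For indicator features, if $B_k\ge c_0(k+1)^3$ for all $k$, then every estimator satisfies $\sup_{\mathcal Q}\mathbb E|\hat\theta-\theta|\ge c_2\,r_n$.*

Under the conditions of the second part, the minimax rate is $n^{-1/(4\alpha+4)}$ when $B_k$ has order $k^\alpha$. It is $1/\log n$ when $B_k$ grows exponentially. The lower bounds in Theorems 5.2 and 5.3 hold even if both reviews and the outcome are observed for every case. Selective observation therefore costs nothing in rate.

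The upper bound is a quantitative form of Theorem 3.3. If two models nearly agree on the observables, then multiplication by risk in one nearly agrees with multiplication by risk in the other. Iterating this comparison would lose factors of the polynomial degree. We avoid that loss by expressing the accumulated error as a commutator with the Hilbert transform, whose norm does not depend on the degree.

## 6 Discussion

Adjusting for risk alone avoids included-variable bias, but it appears to require measuring everything that decision makers know. We have shown that, with a spanning pool, it is enough to record when two of them agree and what happens when they do.

The approach has several limitations. First, the second reviewer must see the same information as the first and treat the case as an ordinary one. This is more plausible for loan files and applications than for street encounters. Second, risk is defined by the information available to the pool as a whole, which may exceed what any one reviewer notices. Third, finitely many reviewer types cannot span exactly if risk varies continuously given $Z$. Fourth, our rate-optimal estimators require the model class to be specified, and we do not give an efficient algorithm for the one in Theorem 5.3. Finally, our results are theoretical, and we have not applied them to data.

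The rates also bear on the choice of estimand. When the required weights are bounded, $\beta$ can be estimated at rate $n^{-1/2}$, whereas the optimal rate for $\theta$ in Theorem 5.3 is slower than $n^{-1/4}$. Both error bounds improve as reviewers become more varied, in the sense that smaller weights suffice. An auditor may be able to create such variation, for instance by randomizing the instructions under which files are reviewed.

## Appendix A: Identification

Let $P$ be the orthogonal projection of $L^2(X)$ onto $V$, and let $g_\chi=\mathbb E[\chi(Z,T_1,A_1)\mid X]$.

**Proof of Theorem 3.3.** By conditional independence,
$$
G(\phi,\phi')=\mathbb E[\psi(\phi)\psi(\phi')],\qquad H(\phi,\phi')=\mathbb E[R\,\psi(\phi)\psi(\phi')],\qquad m_\chi(\phi)=\mathbb E[g_\chi\psi(\phi)].
$$
Hence $\phi\mapsto\psi(\phi)$ extends to a unitary map from $\mathcal H$ onto $V$. Under this map, $M$ becomes $g\mapsto P(Rg)$, the vector $u_\chi$ becomes $Pg_\chi$, and $u$ becomes $P1$. In particular, these objects exist, and $0\le M\le I$ because $0\le R\le1$.

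Suppose the pool is spanning. By induction, $(PR)^jP1=R^j$. Therefore
$$
\langle M^ju,u_\chi\rangle=\mathbb E[R^j\,Pg_\chi]=\mathbb E[R^jg_\chi]=\mathbb E[R^j\chi(Z,T_1,A_1)].
$$
Each side of Eq. (1) is the integral of $f$ against a finite signed measure on $[0,1]$. These measures have equal moments, so they coincide. Taking $\chi\equiv1$ shows that the spectral measure at $u$ is the distribution of $R$. Moreover, $W$ is Bernoulli$(R)$ given $(X,T_1,A_1)$, which gives the full joint distribution.

Conversely, suppose the spectral measure at $u$ is the distribution of $R$. Then $\|(PR)^jP1\|_2^2=\mathbb E[R^{2j}]$ for every $j\ge0$. If $R^i\in V$ for all $i<j$, then $(PR)^jP1=P(R^j)$. The projection thus preserves the norm of $R^j$, so $R^j\in V$. Induction from $j=0$ completes the proof. ∎

**Proof of Proposition 3.2.** Note that $h(Z)p_t\in V$ for every $t$ and bounded $h$.

We first establish a fact about logistic curves. Let $F\in L^2$, let $Y$ be a real random variable, and suppose $\mathbb E[F\Lambda(Y-\tau)]=0$ for a set of $\tau$ with a finite accumulation point. Since $\Lambda$ is bounded and analytic on a strip, this expectation is analytic in $\tau$ and vanishes identically. Differentiating shows that the signed measure $\mathbb E[F\mathbf 1(Y\in\cdot)]$ has zero convolution with the logistic density. The Fourier transform of that density has no zeros. Hence $\mathbb E[F\mid Y]=0$.

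In case 1, work within one group. By the fact above, a square-integrable function of $R$ that is orthogonal to the given $p_t$ is zero. These $p_t$ are functions of $R$, so their span is dense in $L^2(R)$.

In case 2, let $F\in L^2(U,Z)$ be orthogonal to $h(Z)p_t$ for all bounded $h$ and all the given types. By continuity, $\mathbb E[Fh(Z)\Lambda(b^\top U-\tau)]=0$ on an open set of $(b,\tau)$. The fact above gives $\mathbb E[Fh(Z)e^{ib^\top U}]=0$ on an open set of $b$. This expression is analytic in $b$ because $U$ is bounded, so it vanishes everywhere. Hence $F=0$ and $L^2(U,Z)\subseteq V$.

In case 3, the $p_t$ span all functions of $X$ on each stratum of $Z$. In case 4, functions of the form $h(Z)\Pr(A=1\mid X)$ are dense in $L^2(Z)$. ∎

**Proof of Proposition 3.4.** Let $X'=(Z,W)$, and draw reviews independently from the original distribution of $(T_1,A_1)$ given $(Z,W)$. This preserves the distribution of $(Z,T_1,A_1,W)$, and the new risk is $W$.

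In the new model, $\psi'(\phi)=\mathbb E[\psi(\phi)\mid Z,W]$. Conditional expectation is continuous, so it maps $V$ into $V'$. Thus $V'$ contains $1$, hence all bounded functions of $Z$. It also contains
$$
\mathbb E[R\mid Z,W]=\alpha(Z)+\gamma(Z)W,\qquad \gamma(Z)=\frac{\operatorname{Var}(R\mid Z)}{\operatorname{Var}(W\mid Z)}>0,
$$
where $\alpha$ is bounded. Subtract $\alpha$, multiply by $\mathbf 1(\gamma>\eta)/\gamma$, and let $\eta\to0$. This gives $W\in V'$. Since $W^j=W$ for $j\ge1$, the new pool is spanning. ∎

## Appendix B: Completeness

**Proof of Theorem 4.1.** By conditional independence, $D_0$ and $D(\phi')$ are the squared distances from $V$ to $1$ and to $\psi(\phi')^2$, respectively. Both vanish if the pool is complete.

Conversely, suppose they all vanish. By polarization, every product $\psi(\phi)\psi(\phi')$ lies in $V$. Multiplication by the bounded function $\psi(\phi')$ is continuous on $L^2$, so it preserves $V$. The same is true of bounded functions of $Z$. Since $1\in V$, the space $V$ contains the algebra generated by all these functions. By the functional monotone class theorem, that algebra is dense in $L^2(\mathcal F)$. Hence $V=L^2(\mathcal F)$.

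In that case, $P$ is conditional expectation given $\mathcal F$. So $M$ corresponds to multiplication by $R^\circ=\Pr(W=1\mid\mathcal F)$, and $\langle f(M)u,u_\chi\rangle=\mathbb E[f(R^\circ)g_\chi]$. This proves the first part.

For the second, let $X=(C,U)$ and $Z=C$, where $C$ is a fair coin independent of $U$. Take two equally likely types, with $p_0=1$ and $p_1=U$. The joint distribution of $Z$, $W$, and three reviews depends only on $\mathbb E[U^j]$ and $\mathbb E[RU^j]$ for $j\le3$.

In the first model, $U$ is uniform on the two points $\frac12\pm\frac1{\sqrt{12}}$ and $R=\frac12$. This pool is complete. In the second, $U$ is uniform on $[0,1]$ and $R=\frac12+\frac12\ell(2U-1)$, where $\ell$ is the Legendre polynomial of degree four. The two distributions of $U$ share their first three moments, and $\ell$ is orthogonal to cubics. The data therefore agree. In the second model, elements of $V$ are affine in $U$ within each group, so $R\notin V$. ∎

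## Appendix C: Estimation

We use two standard facts. First, the average of $n$ independent copies of a Hilbert-space variable of norm at most one has expected error at most $n^{-1/2}$. This applies to $\hat G$ and $\hat H$ in Hilbert–Schmidt norm.

Second, suppose that two models have single-case $\chi^2$-divergence at most $1/n$ and that their parameters differ by $\Delta$. Then every estimator has expected error at least $\Delta/7$ under one of them. This is Le Cam's two-point bound combined with Pinsker's inequality.

### C.1 Consistency

**Proof of Proposition 5.1.** Let $\Pi=S(G+\lambda)^{-1}S^*$. With population moments in place of sample moments, the statistic equals $\langle1,\Pi(R\Pi)^jg_\chi\rangle$. As $\lambda\to0$, the contractions $\Pi$ converge strongly to $P$. The limit is therefore $\langle(PR)^jP1,g_\chi\rangle=\mathbb E[R^jg_\chi]$.

For the sampling error, let $N=(G+\lambda)^{-1/2}$, so that
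$$
(\hat G+\lambda)^{-1}=N\,[I+N(\hat G-G)N]^{-1}N.
$$
The statistic is then a fixed finite product of the factors $N\hat m$, $N\hat m_\chi$, $N\hat HN$, and $[I+N(\hat G-G)N]^{-1}$. Their population counterparts are uniformly bounded, because $\|SN\|\le1$. Each factor differs from its counterpart by $O_p(\lambda^{-1}n^{-1/2})=o_p(1)$. In particular, the inverse exists with probability tending to one. ∎

### C.2 The regression coefficient

**Proof of Theorem 5.2.**

*Upper bound.* For $g\in\{R,R+C,R+1-C\}$, let $\tilde g$ be $g$ with $W$ in place of $R$. As in Eq. (2),
$$
2\,\mathbb E[\tilde g\langle a,\xi_1\rangle]-\langle a,Ga\rangle=\|g\|_2^2-\|g-Sa\|_2^2.
$$
The supremum over $\|a\|\le2Kb$ is within $4b^{-2s}$ of $\|g\|_2^2$. Substituting sample averages changes this supremum by $O(K^2b^2n^{-1/2})$ in expectation. Taking $b=n^{1/(4s+4)}$ estimates $\|g\|_2^2$ at the stated rate. When $s=\infty$, we take $b=1$ and there is no approximation error.

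These three norms and $\Pr(C=1)$ determine $\mathbb E[R^2]$ and $\mathbb E[R\mathbf 1(C=c)]$ linearly. Writing $\bar A_c$ and $\bar R_c$ for group means, and using $\mathbb E[AR]=\mathbb E[AW]$, we have
$$
\beta=\bar A_1-\bar A_0-(\bar R_1-\bar R_0)\,\frac{\mathbb E[AW]-\mathbb E[\bar A_C\bar R_C]}{\mathbb E[R^2]-\mathbb E[\bar R_C^2]}. \tag{4}
$$
The remaining moments have sample analogues. Truncate all estimated means to $[0,1]$ and all denominators from below at $\kappa$. Equation (4) is then Lipschitz in the estimated moments, which gives the bound.

*Lower bound.* Let $C$ be a fair coin and $\zeta_1,\zeta_2$ independent fair signs. Let $T$ be uniform on $\{0,1,2\}$. For $\eta\le\frac18$ and $\sigma\le\frac14$, set
$$
R=\tfrac38+\tfrac14C+\tfrac18\zeta_1+\eta\zeta_2,\qquad p_0=\tfrac12,\qquad p_1=\tfrac12+\tfrac14\zeta_1,\qquad p_2=\tfrac12+\sigma\zeta_2.
$$
Here $Se_{t,c}=\mathbf 1(C=c)p_t/3$. So each group indicator is represented by weights of norm $6$, the function $R-\eta\zeta_2$ by weights of norm at most $8$, and $\eta\zeta_2$ by weights of norm $6\eta/\sigma$.

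The model lies in $\mathcal P_s$ whenever $\eta\le\sigma^{s/(s+1)}$, where the exponent is $1$ if $s=\infty$. Indeed, if $b\ge\eta/\sigma$, then $R$ is represented exactly with norm at most $14b$. Otherwise, omitting $\eta\zeta_2$ leaves an error of $\eta\le(\sigma/\eta)^s\le b^{-s}$.

Take $\sigma=cn^{-1/4}$ and $\eta=\sigma^{s/(s+1)}/8$ for a small constant $c$. Compare the models with parameters $(\eta,\sigma)$ and $(\eta/2,2\sigma)$. Given $(C,T_1,T_2)$, the probabilities of $(A_1,A_2,W)$ are bounded away from zero and are affine in $\eta\sigma$ and $\sigma^2$. Since $\eta\sigma$ is the same in both models, the divergence is $O(\sigma^4)$, which is at most $1/n$ for small $c$. On the other hand,
$$
\beta=-\frac1{12}\cdot\frac{1/32+\eta\sigma}{1/64+\eta^2},
$$
so the two coefficients differ by at least $2\eta^2$. This has order $n^{-s/(2s+2)}$. ∎

### C.3 The non-parametric disparity: upper bound

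From here on, $O(\cdot)$ hides only absolute constants. For $c,\alpha\in\{0,1\}$, define the observable vectors
$$
m_{c\alpha}=\mathbb E[\mathbf 1(C=c)A_2^\alpha\,\xi_1],
$$
with $0^0=1$. Note that $m=m_{00}+m_{10}$. Given two models, one marked by primes, define their distance by
$$
\delta=\|G-G'\|_{\mathrm{HS}}+\|H-H'\|_{\mathrm{HS}}+\sum_{c,\alpha}\|m_{c\alpha}-m'_{c\alpha}\|.
$$
We bound the modulus of continuity of $\theta$ in this distance, in the spirit of Donoho and Liu (1991).

**Lemma C.1.** *Suppose both models satisfy (3). If $f$ is a polynomial of degree at most $k$ with $|f|\le1$ on $[0,1]$, then*
$$
\big|\mathbb E[\mathbf 1(C=c)A^\alpha f(R)]-\mathbb E'[\mathbf 1(C=c)A^\alpha f(R)]\big|=O(B_{2k}\sqrt\delta).
$$

**Proof.** Put $B=B_{2k}$ and $\eta=\delta B^2$. Since $S$ is a contraction and $Sa_0=1$, we have $B\ge1$. We may assume $\eta\le1$, as the claim is otherwise trivial.

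On polynomials of degree at most $2k$, with the $L^2(w)$ norm, define a linear map $J$ by $Jq_j=a_j$. Then $SJf=f(R)$ and $\|J\|_{\mathrm{HS}}\le B$. Define $J'$ likewise, and set
$$
\Gamma(f,g)=\langle Jf,G'J'g\rangle=\mathbb E'[(S'Jf)\,g(R)].
$$

*Margins.* We have $GJ1=m$ and $G'J'1=m'$. So, for $f$ and $g$ bounded by one,
$$
\begin{aligned}
\Gamma(f,1)&=\langle Jf,m'\rangle=\mathbb E[f(R)]+O(\eta),\\
\Gamma(1,g)&=\langle m,J'g\rangle+O(\eta)=\mathbb E'[g(R)]+O(\eta).
\end{aligned} \tag{5}
$$

*Multiplication by risk.* For $f$ and $g$ of degree less than $2k$, we have $GJ(rf)=HJf$ and $G'J'(rg)=H'J'g$. Hence
$$
\Delta(f,g):=\Gamma(rf,g)-\Gamma(f,rg)=\langle J(rf),(G'-G)J'g\rangle+\langle Jf,(H-H')J'g\rangle.
$$
Multiplication by $r$ is a contraction. Each term on the right is therefore an operator of norm at most $\delta$ placed between two operators of Hilbert–Schmidt norm at most $B$. It follows that the matrix $(\Delta(q_i,q_j))_{i,j<2k}$ has trace norm at most $2\eta$.

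*The commutator bound.* Let $f$ and $g$ be bounded by one, with $\deg f+\deg g\le2k$. Expand
$$
F(x,y)=\frac{f(x)-f(y)}{x-y}\,g(y)=\sum_{i,j<2k}F_{ij}\,q_i(x)q_j(y).
$$
Since $(x-y)F(x,y)=f(x)g(y)-f(y)g(y)$, bilinearity gives
$$
\Gamma(f,g)-\Gamma(1,fg)=\sum_{i,j}F_{ij}\,\Delta(q_i,q_j). \tag{6}
$$
The principal-value kernel $1/(x-y)$ is $\pi$ times that of the Hilbert transform, so it has operator norm at most $\pi$ on $L^2[0,1]$. Its commutator with multiplication by $f$ has kernel $(f(x)-f(y))/(x-y)$ and norm at most $2\pi$.

The matrix $(F_{ij})$ represents the kernel $\sqrt{w(x)}F(x,y)\sqrt{w(y)}$ in the orthonormal system $(q_j\sqrt w)_j$ of $L^2[0,1]$. Since $w\le4/\pi$ and $|g|\le1$, its operator norm is at most $8$. By trace duality, the right side of Eq. (6) is at most $16\eta$ in absolute value. With Eq. (5), this gives
$$
\Gamma(f,g)=\mathbb E'[f(R)g(R)]+O(\eta). \tag{7}
$$

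*Conclusion.* Now let $\deg f\le k$. Applying Eqs. (5) and (7) to the pair $(f^2,1)$ shows that $\mathbb E[f(R)^2]=\mathbb E'[f(R)^2]+O(\eta)$. Also, $\langle Jf,G'Jf\rangle=\mathbb E[f(R)^2]+O(\eta)$. Therefore
$$
\mathbb E'\big[(S'Jf-f(R))^2\big]=\langle Jf,G'Jf\rangle-2\Gamma(f,f)+\mathbb E'[f(R)^2]=O(\eta).
$$
Finally,
$$
\mathbb E[\mathbf 1(C=c)A^\alpha f(R)]=\langle m_{c\alpha},Jf\rangle=\mathbb E'[\mathbf 1(C=c)A^\alpha\,S'Jf]+O(\eta).
$$
By Cauchy–Schwarz, replacing $S'Jf$ with $f(R)$ on the right costs $O(\sqrt\eta)$. ∎

**Lemma C.2.** *For any two models in $\mathcal Q$ and any $k\ge1$,*
$$
|\theta-\theta'|=O\big(\kappa^{-1}[L/k+B_{2k}\sqrt\delta]\big).
$$

**Proof.** Write $\tau=L/k+B_{2k}\sqrt\delta$. Let $N$ be an independent random angle with the Fejér–Korovkin density, proportional to
$$
\Big|\sum_{j=0}^k\sin\frac{(j+1)\pi}{k+2}\,e^{ijx}\Big|^2.
$$
This is an even trigonometric polynomial of degree $k$, and $\mathbb E[\cos N]=\cos\frac{\pi}{k+2}$. Define a blurred risk $\tilde R$ by
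$$
2\tilde R-1=\cos(\arccos(2R-1)+N).
$$
In both models, $\mathbb E|\tilde R-R|\le\frac12\sqrt{2-2\,\mathbb E[\cos N]}=O(1/k)$.

For any measurable $h$ with $|h|\le1$, the function $r\mapsto\mathbb E[h(\tilde R)\mid R=r]$ is a polynomial of degree at most $k$, bounded by one. Lemma C.1 therefore applies with $h(\tilde R)$ in place of $f(R)$.

Fix $c$ and let $h=\operatorname{sign}(d_c-d_c')$. Alternating between the Lipschitz condition and Lemma C.1 gives
$$
\begin{aligned}
\mathbb E[\mathbf 1(C=c)\,h(\tilde R)\,d_c(\tilde R)]
&=\mathbb E[\mathbf 1(C=c)\,h(\tilde R)\,A]+O(\tau)\\
&=\mathbb E'[\mathbf 1(C=c)\,h(\tilde R)\,A]+O(\tau)\\
&=\mathbb E'[\mathbf 1(C=c)\,h(\tilde R)\,d_c'(\tilde R)]+O(\tau)\\
&=\mathbb E[\mathbf 1(C=c)\,h(\tilde R)\,d_c'(\tilde R)]+O(\tau).
\end{aligned}
$$
Thus $\mathbb E[\mathbf 1(C=c)\,|d_c-d_c'|(\tilde R)]=O(\tau)$. By the Lipschitz condition, the same holds with $R$ in place of $\tilde R$. Overlap then gives $\mathbb E|d_c(R)-d_c'(R)|=O(\tau/\kappa)$.

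Similarly, passing to $\tilde R$ and summing Lemma C.1 over groups gives $\mathbb E[d_c'(R)]=\mathbb E'[d_c'(R)]+O(\tau)$. Combining these two estimates for $c=0,1$ proves the lemma. ∎

**Proof of Theorem 5.3, part 1.** Fix a countable family of models that is dense in $\mathcal Q$ for the distance $\delta$. Select the first whose distance from the sample moments is within $1/n$ of the infimum, and let $\hat\theta$ be its disparity. By the triangle inequality, its distance from the true model satisfies $\mathbb E[\delta]=O(n^{-1/2})$. Hence $\mathbb E[\sqrt\delta]=O(n^{-1/4})$.

For $k\ge2$, applying Lemma C.2 with $\lfloor k/2\rfloor$ gives expected error $O\big((L/\kappa)(1/k+B_kn^{-1/4})\big)$. The bound $|\hat\theta-\theta|\le2$ covers both $k=1$ and the truncation of $r_n$ at one. ∎

### C.4 The non-parametric disparity: lower bound

The idea is to hide a small oscillation in a decision curve behind an omitted covariate that influences decisions but not risk.

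**Proof of Theorem 5.3, part 2.** Let $k\ge1$ be the smallest integer with $kB_k\ge n^{1/4}$. Then $r_n\le4/k$. It suffices to construct two models in $\mathcal Q$ whose divergence is at most $1/n$ and whose disparities differ by order $1/k$.

*The cases.* Write $Y=2R-1$, so that $Yq_j=(q_{j-1}+q_{j+1})/2$, with $q_{-1}=0$. Define
$$
v=(1-Y^2)\,q_{k+4}=\tfrac14(2q_{k+4}-q_{k+2}-q_{k+6}).
$$
Since $v=\sin((k+5)\vartheta)\sin\vartheta$, we have $|v|\le1$ and $|dv/dr|\le4(k+5)$. Moreover, $\int vw=0$ and $\int v^2w=\frac38$. The expansions of $v$, $Yv$, and $Y^2v$ involve only those $q_j$ with $j$ in $I=\{k,\ldots,k+8\}$.

Let $X=(C,R,\zeta)$, where $C$ is a fair coin and $\zeta$ is a fair sign independent of $(C,R)$. Let $R$ have density $w$ in group 1 and $(1+v/2)w$ in group 0. Then $\Pr(C=1\mid R)\in[\frac25,\frac23]$.

Index the two models by $\omega=\pm1$, and let $\varepsilon=c/k$ for a small constant $c\le\frac1{16}$. In group 1, define
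$$
h=\zeta+\omega\varepsilon v,\qquad g_*=Yh,\qquad g_j=q_j-\gamma_jh-\gamma_j'Yh\quad(j\ge0),
$$
where $\gamma_j,\gamma_j'$ are chosen to make $g_j$ orthogonal to $h$ and $Yh$. All inner products are taken within group 1.

By symmetry, $h$ and $Yh$ are orthogonal, and their squared norms are at least $1$ and $\frac14$. Hence $|\gamma_j|\le\varepsilon$ and $|\gamma_j'|\le4\varepsilon$, and both vanish for $j\notin I$. In particular, $g_0=1$ and $|g_j|\le2(j+1)$. In group 0, set $h=g_*=0$ and $g_j=q_j$.

*The reviewers.* For $j\in\{*,0,1,\ldots\}$, there are two types $(j,+)$ and $(j,-)$. Each has probability $\rho_j/2$, independently of $X$, and
$$
p_{(j,\pm)}=\tfrac12+\tfrac1{16}h\pm\sigma_jg_j.
$$
Choose probabilities with $\rho_j\ge\frac16(j+1)^{-3/2}$ for all $j\ge0$, and $\rho_j\ge\frac1{20}$ for the ten indices in $I\cup\{*\}$. This is possible because these lower bounds sum to less than one. Set
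$$
\sigma_j=\frac1{16(j+1)}\ \ (j\notin I),\qquad \sigma_j=\frac{2000}{B_k}\ \ (j\in I),\qquad \sigma_*=\frac{2000\,\varepsilon}{B_k}.
$$
If $c_0$ is large, all decision probabilities lie in $[\frac14,\frac34]$. The decision curves are $d_0=\frac12$ and $d_1=\frac12+\omega\varepsilon v/16$, both of which are $1$-Lipschitz. The disparity is
$$
\theta=\frac{\omega\varepsilon}{16}\int v\,(1+v/4)\,w=\frac{3\omega\varepsilon}{512}.
$$

*Condition (3).* Differencing the types $(j,+)$ and $(j,-)$ represents $g_j$ with weights of norm $2/(\rho_j\sigma_j)$. The sum and difference of the types $(0,\pm)$ represent $h$ with weights of norm $O(1)$. Since $q_j=g_j+\gamma_jh+\gamma_j'g_*$, we obtain
$$
\|a_j\|\le192(j+1)^{5/2}\ \ (j\notin I),\qquad \|a_j\|\le B_k/10+O(1)\ \ (j\in I).
$$
For any $l$, the indices outside $I$ contribute at most $192(l+1)^3$ to $(\sum_{j\le l}\|a_j\|^2)^{1/2}$. The indices in $I$ contribute only if $l\ge k$, and then at most $3B_l/10+O(1)$. So (3) holds when $c_0$ is large.

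*The divergence.* The models agree in group 0. In group 1, given the two reviewer types, the probabilities of $(A_1,A_2,W)$ are linear combinations of the quantities $\langle f,Y^eg\rangle$. Here $e\in\{0,1\}$, the functions $f$ and $g$ range over $h,g_*,g_0,g_1,\ldots$, and the coefficients do not depend on $\omega$.

For all $l\ge0$, the numbers $\langle q_i,Y^lq_j\rangle$ and $\langle h,Y^lh\rangle$ do not depend on $\omega$, while $\langle q_j,Y^lh\rangle$ is proportional to $\omega$. Hence $\gamma_j$ and $\gamma_j'$ are proportional to $\omega$, and $\langle g_i,Y^eg_j\rangle$ does not depend on $\omega$ for $i,j\ge0$. By construction, $\langle g_j,h\rangle=\langle g_j,Yh\rangle=0$.

The only remaining quantity is $\langle g_j,Yg_*\rangle=\langle g_j,Y^2h\rangle$. It vanishes for $j\notin I$ and is $O(\varepsilon)$ for $j\in I$, and its coefficient is $O(\sigma_j\sigma_*)$. The conditional probabilities in the two models therefore differ by $O(\varepsilon^2/B_k^2)$. Each is at least $\frac1{32}$, so the divergence is
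$$
O\big(\varepsilon^4/B_k^4\big)=O\big(c^4/(kB_k)^4\big)=O(c^4/n).
$$
For small $c$ this is at most $1/n$, and the two-point bound completes the proof. ∎

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

Anderson, T. W. (1954). On estimation of parameters in latent structure analysis. *Psychometrika*, 19.

Arnold, D., Dobbie, W., and Hull, P. (2022). Measuring racial discrimination in bail decisions. *American Economic Review*, 112.

Arnold, D., Dobbie, W., and Yang, C. S. (2018). Racial bias in bail decisions. *Quarterly Journal of Economics*, 133.

Ayres, I. (2005). Three tests for measuring unjustified disparate impacts in organ transplantation: The problem of "included variable" bias. *Perspectives in Biology and Medicine*, 48.

Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81.

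Curto, R. E. and Fialkow, L. A. (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Gaebler, J. D. and Goel, S. (2024). A simple, statistically robust test of discrimination. arXiv:2407.06539.

Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. *Mathematics of Computation*, 23.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 144.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76.

Jung, J., Corbett-Davies, S., Gaebler, J. D., Shroff, R., and Goel, S. (2018). Mitigating included- and omitted-variable bias in estimates of disparate impact. arXiv:1809.05651, revised version.

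Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and Its Applications*, 18.

Mazaheri, B., Squires, C., and Uhler, C. (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Sarmavuori, J. and Särkkä, S. (2019). Numerical integration as a finite matrix approximation to multiplication operator. *Journal of Computational and Applied Mathematics*, 353.

Simoiu, C., Corbett-Davies, S., and Goel, S. (2017). The problem of infra-marginality in outcome tests for discrimination. *Annals of Applied Statistics*, 11.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47.
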